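\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathscr C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Maj}{Maj}

\title{On Replicable Lifting from Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transformations of distribution-specific PAC learners into replicable learners for other marginals. \citet{kkvz} gave such a transformation for marginals on $\zo^d$ computed by decision trees of depth $\ell$. It uses $d^{O(\ell)}$ samples, and it needs a replicable base learner and either a monotone marginal or a conditional sampling oracle. Our main result removes these requirements and enlarges the family of marginals. For a class closed under restrictions, any efficient learner under the uniform distribution yields a replicable learner under every mixture of $s$ subcubes, with arbitrary weights, dimensions and overlaps. The new learner uses $\poly(d,s)$ random examples and $d^{O(\log s)}$ time, and the accuracy and replicability parameters enter polynomially. Even without replicability, these marginals go beyond the lifting theorem of \citet{blst}. We then lift replicable learners for an arbitrary family of base distributions. Finally, we show that the exponent $O(\log s)$ is optimal, assuming that the XOR-Majority juntas of \citet{bfkl} need quasi-polynomial time to learn.
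\end{abstract}

\section{Introduction}
An experiment is easier to check if repeating it on new data gives the same answer. \citet{ilps} made this a formal requirement on learning algorithms.

\begin{defn}[Replicability; \citealp{ilps}]
An algorithm $\A$ is \emph{$\rho$-replicable under} a distribution if $\Pr[\A(S;r)\ne\A(S';r)]\le\rho$, where $S,S'$ are independent i.i.d.\ samples from that distribution and both runs use the same random string $r$. It is \emph{$\rho$-replicable} if this holds under every distribution.
\end{defn}

Many efficient learners work only under the uniform marginal. A \emph{lifting theorem} \citep{blmt} extends such a learner to other marginals, at a cost that grows with their complexity. The main transformation of \citet{kkvz} is a replicable lifting theorem. Given an efficient replicable uniform learner for a class closed under restrictions, it learns replicably under a marginal whose probability mass function (pmf) is a decision tree of depth $\ell$. Its sample and time complexity is
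\[
\poly(d,1/\alpha,1/\rho,\log(1/\beta))^{O(\ell)},
\]
where $\alpha$ is the error and $\beta$ is the failure probability. Unless the marginal is monotone, it also needs samples conditioned on subcubes of its choice.

\subsection{Our Contributions}
All accuracy guarantees in this paper concern the realizable setting.

\paragraph{Replicability \& Uniform Learners.}
\citet{blst} later lifted learners using $2^{O(\ell)}\poly(d)$ random examples and no conditional samples. Their lifter has no replicability guarantee, and it splits the marginal into disjoint subcubes of codimension at most $\ell$. This leaves the following question.
\begin{center}
Q1. \emph{To which marginals can a uniform learner be lifted replicably, using few random examples?}
\end{center}

\begin{thm}[Informal, see Theorem~\ref{thm:main}]
Let $\C$ be closed under restrictions and efficiently PAC learnable under the uniform distribution. Then a replicable algorithm learns $\C$ under every mixture of $s$ subcubes from $\poly(d,s)$ random examples in time $d^{O(\log s)}$.
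\end{thm}

A depth-$\ell$ tree distribution is a mixture of at most $2^\ell$ subcubes, and so is a mixture of disjoint subcubes of codimension at most $\ell$. The converse fails by an exponential factor. The equal mixture of the subcubes $\{x_i=1\}$, $i\le s$, has pmf proportional to $x_1+\dots+x_s$. A subcube on which this pmf is constant has codimension at least $s$, so the earlier lifting theorems give time $d^{O(s)}$. Likewise, mixing the uniform distribution with one point mass gives $\ell=d$ and $s=2$.

As an application, read-once De Morgan formulas are closed under restrictions and are learnable in polynomial time under the uniform distribution \citep{schapire}. They are therefore replicably learnable under any mixture of polynomially many subcubes, from polynomially many examples and in quasi-polynomial time.

\paragraph{Replicability \& General Base Distributions.}
The proof of our first theorem estimates the marginal. \citet{blst} also allow base distributions that cannot be estimated.
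\begin{center}
Q2. \emph{Can replicable learners be lifted without learning the marginal?}
\end{center}

\begin{thm}[Informal, see Theorem~\ref{thm:general}]
Suppose that $\C$ has an efficient replicable learner under a family $\mathscr F$ of marginals. Then a replicable algorithm learns $\C$ whenever $s$ subcubes of codimension at most $\ell$ cover the marginal and its conditional on each of them lies in $\mathscr F$. It uses $\poly(d,s)$ random examples and $d^{O(\ell)}\poly(s)$ time.
\end{thm}

\paragraph{The Cost of Lifting.}
Both theorems have polynomial sample complexity, so we ask the same of the running time.
\begin{center}
Q3. \emph{Is there a lifter that runs in time $\poly(d,s)$?}
\end{center}

\begin{thm}[Informal, see Theorem~\ref{thm:hard}]
Unless XOR-Majority juntas on $n$ variables can be predicted in time $n^{o(\log n)}$, no lifter runs in time $d^{o(\log s)}\poly(d,s)$. This holds even for decision tree marginals and without replicability.
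\end{thm}

\paragraph{The Landscape of Lifting.}
The table compares the lifters for uniform base learners, for constant $\alpha,\beta,\rho$.
\begin{center}\small
\begin{tabular}{llllll}
\toprule
&Marginal&Access&Samples&Time&Replicable\\
\midrule
\citet{blmt}&depth-$\ell$ tree&conditional$^*$&$d^{O(\ell)}$&$d^{O(\ell)}$&no\\
\citet{kkvz}&depth-$\ell$ tree&conditional$^*$&$d^{O(\ell)}$&$d^{O(\ell)}$&under the promise\\
\citet{blst}&disjoint, codim.\ $\ell$&random&$2^{O(\ell)}\poly(d)$&$d^{O(\ell)}$&no\\
Theorem~\ref{thm:main}&any $s$ subcubes&random&$\poly(d,s)$&$d^{O(\log s)}$&always\\
\bottomrule
\end{tabular}

\smallskip
$^*$Random examples suffice for monotone marginals.
\end{center}

\paragraph{Caveats.}
Our algorithms are given upper bounds on $s$ and $\ell$. The polynomials in Theorem~\ref{thm:main} have large degree. The lifter of \citet{blst} also preserves noise tolerance, which we do not address. Theorem~\ref{thm:hard} is a reduction, so the resulting lower bound is conditional.

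\subsection{Related Work}
\paragraph{Replicability.}
\citet{kkvz} applied their lifter to parities. \citet{nst} have since learned parities replicably under every marginal, by a method specific to linear algebra. We use several known ideas: amplification by heavy hitters \citep{ilps}, correlated sampling \citep{gkm,bun}, replicable selection from a finite set \citep{bun}, and relabeling data with a preliminary hypothesis \citep{bns}. \citet{hiy} study learners that are handed shared unlabeled data. Our learner has to produce such data itself.

\paragraph{Lifting \& Mixtures of Subcubes.}
Re-randomizing the fixed coordinates of a subcube is due to \citet{blmt}, and building a greedy list of validated subcube hypotheses is due to \citet{blst}. The latter also derive from uniformity testing a lower bound on recovering a tree decomposition. Our algorithms rely on the promised bound $s$ and never certify that a piece is uniform.

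As a tool, we need to estimate a mixture of subcubes from $\poly(d,s)$ samples. The $d^{O(\log s)}$-time estimator of \citet{cm} has an extra factor $O(s^{s^3})$ in both time and samples, so we prove the version we need. Our Lemma~\ref{lem:chain} is a quantitative relative of their theorem that moments of order $O(\log s)$ determine the mixture. Guessing a subcube from $O(\log d)$ samples comes from the DNF densifier of \citet{dds}. \citet{kt} grow large Fourier coefficients from smaller ones in a smoothed model, and filtering out distant components before a Fourier argument appears in population recovery \citep{lz}.

\subsection{Notation}
Throughout, $d,s\ge2$ and $\log$ is to base two. A \emph{subcube} is obtained by fixing some coordinates, and its codimension is their number. We write $\U_Q$ for the uniform distribution on $Q$ and identify distributions with their pmfs. For a marginal $\D$ and target $f$, let $\err(h)=\Pr_{x\sim\D}[h(x)\ne f(x)]$. Hypotheses are circuits. An algorithm \emph{$(\alpha,\beta)$-learns $\C$ under $\D$} if, for every target in $\C$, its output has error at most $\alpha$ with probability at least $1-\beta$.

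\section{Lifting Uniform Learners to Replicable Learners}
We need two definitions.

\begin{defn}
A class $\C$ of Boolean functions on $\zo^d$ is \emph{closed under restrictions} if substituting a constant for a variable of any member gives a member. A \emph{mixture of $s$ subcubes} is a distribution $\sum_{j\le s}w_j\U_{Q_j}$, where the $Q_j$ are subcubes and $w_j\ge0$.
\end{defn}

\begin{thm}[Replicable Lifting to Mixtures of Subcubes]\label{thm:main}
Let $\C$ be closed under restrictions. Suppose we have black-box access to an algorithm $\A$, not necessarily replicable, that for all $\alpha',\beta'\in(0,1)$ runs in time $\poly(d,1/\alpha',1/\beta')$ and $(\alpha',\beta')$-learns $\C$ under the uniform distribution. For all $s$ and $\alpha,\beta,\rho\in(0,1)$, there is an algorithm that
\begin{enumerate}
\item[(a)] draws $m=\poly(d,s,1/\alpha)\cdot\rho^{-2}\log^4(2/(\rho\beta))$ random labeled examples and runs in time $d^{O(\log s)}\cdot m$,
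\item[(b)] is $\rho$-replicable under every distribution on labeled examples, and
\item[(c)] $(\alpha,\beta)$-learns $\C$ under every mixture of $s$ subcubes.
\end{enumerate}
\end{thm}

The proof has three steps. We first estimate the pmf of the marginal $\D$. Every large Fourier coefficient of a mixture can be reached from a large coefficient of degree $O(\log s)$ by adding $O(\log s)$ variables at a time. Components of large codimension obstruct this search, since they create too many large coefficients. We remove them with a filter that reads only part of the coordinates. The filter changes the weights of the components, but on the other coordinates it leaves a mixture of $s$ subcubes, to which the search still applies.

Next, we cover most of $\D$ by subcubes $B$ for which, approximately, $\D\ge\kappa\U_B$ with $\kappa$ inverse polynomial. The conditional of $\D$ on $B$ may be far from uniform. Rejection sampling with the estimated pmf makes it nearly uniform, and then we can run $\A$. This gives a learner that is accurate but not yet replicable.

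Finally, we use the shared random string to define an ideal i.i.d.\ sample from $\D$, labeled by the target. Each execution learns $\D$ and the target so accurately that it can reconstruct this sample exactly. Both executions then run the learner of the second step on identical inputs.

The full proof is in Appendices~\ref{app:prelim}--\ref{app:main}.

\section{Lifting from General Base Distributions}
Our second theorem assumes a replicable base learner. It makes no structural assumption on the class or on the base distributions.

\begin{thm}[Replicable Lifting for Arbitrary Families]\label{thm:general}
Let $\C$ be a concept class and $\mathscr F$ a family of distributions on $\zo^d$. Suppose that for all $\alpha',\beta',\rho'\in(0,1)$, an algorithm $\A$ runs in time $\poly(d,1/\alpha',1/\beta',1/\rho')$ and, under every marginal in $\mathscr F$, $(\alpha',\beta')$-learns $\C$ and is $\rho'$-replicable for every target in $\C$. For all $s$, $\ell\ge1$ and $\alpha,\beta,\rho\in(0,1)$, there is an algorithm that
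\begin{enumerate}
\item[(a)] draws $m=\poly(d,s,1/\alpha)\cdot\rho^{-2}\log^4(2/(\rho\beta))$ random labeled examples and runs in time $d^{O(\ell)}\cdot m$,
\item[(b)] is $\rho$-replicable under every distribution on labeled examples, and
\item[(c)] $(\alpha,\beta)$-learns $\C$ under every $\D$ whose support is covered by at most $s$ subcubes $Q_j$ of codimension at most $\ell$ with $\D(\cdot\mid Q_j)\in\mathscr F$.
\end{enumerate}
\end{thm}

For decision trees and subcube partitions we may take $s=2^\ell$. The bounds then have the same form as the non-replicable bounds of \citet{blst}.

The difficulty is that there are $d^{O(\ell)}$ candidate subcubes. A union bound that made all the calls to $\A$ replicate would cost $d^{O(\ell)}$ samples. We instead score each subcube by the probability of its most likely validated hypothesis. All scores can be estimated from one small sample, and shared noise selects the same high-scoring subcube in both executions. The proof is in Appendix~\ref{app:general}.

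\section{Hardness of Faster Lifting}
Let $k\le\log n$ be odd. An \emph{XOR-Majority junta} on $\zo^n$ is a function
\[
g(z)=\Big(\bigoplus_{i\in I}z_i\Big)\oplus\Maj(z_J),
\]
where $I,J\subseteq[n]$ are unknown disjoint sets of size $k$. To \emph{predict} $g$ is to guess its value at a fresh uniform point with probability at least $2/3$, given uniform labeled examples. \citet{bfkl} proposed these functions, with $k$ logarithmic in $n$, as hard to predict in polynomial time. We know of no $n^{o(k)}$-time predictor.

\begin{thm}[Hardness of Lifting]\label{thm:hard}
There is a class $\mathscr H$ over $\zo^d$ with the following properties.
\begin{enumerate}
\item[(a)] $\mathscr H$ is closed under restrictions and can be $(\alpha,\beta)$-learned under the uniform distribution in time $\poly(d,1/\alpha,\log(1/\beta))$.
\item[(b)] Let $d=2n$. If an algorithm $(0.1,0.01)$-learns $\mathscr H$ in time $T$ under all decision tree marginals of depth $4k$, then XOR-Majority juntas with parameters $n,k$ can be predicted in time $\poly(T,n)$.
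\end{enumerate}
\end{thm}

Take $k=\Theta(\log n)$ and $s=2^{4k}$. A lifter with running time $\poly(d,s)$ would give a polynomial-time predictor, and one with running time $d^{o(\log s)}\poly(d,s)$ would give an $n^{o(\log n)}$-time predictor.

The construction uses two copies of $g$. Where they agree, the target equals their common value. Where they disagree, it reveals the majority variables, in a way that survives every restriction. The hard marginal is supported where they agree. The proof is in Appendix~\ref{app:hard}.

\section{Conclusion}
For classes closed under restrictions, efficient uniform learnability implies replicable learnability under all mixtures of subcubes, with polynomial sample complexity and conditionally optimal running time. We leave two questions open. The first is whether Theorem~\ref{thm:main} has an agnostic version with a non-replicable base learner. Our proof reconstructs labels exactly and so uses realizability. The second is the optimal degree of the polynomial in the sample complexity.

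\begin{thebibliography}{99}\small
\bibitem[Beimel et~al.(2015)]{bns} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. In \emph{SODA}, 2015.
\bibitem[Blanc et~al.(2023)]{blmt} G.~Blanc, J.~Lange, A.~Malik, and L.-Y.~Tan. Lifting uniform learners via distributional decomposition. In \emph{STOC}, 2023.
\bibitem[Blanc et~al.(2025)]{blst} G.~Blanc, J.~Lange, C.~Strassle, and L.-Y.~Tan. A distributional-lifting theorem for PAC learning. In \emph{COLT}, 2025. arXiv:2506.16651.
\bibitem[Blum et~al.(1993)]{bfkl} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.
\bibitem[Bun et~al.(2023)]{bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
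\bibitem[Chen and Moitra(2019)]{cm} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In \emph{STOC}, 2019. arXiv:1803.06521.
\bibitem[De et~al.(2012)]{dds} A.~De, I.~Diakonikolas, and R.~Servedio. Inverse problems in approximate uniform generation. arXiv:1211.1722, 2012.
\bibitem[Ghazi et~al.(2021)]{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.
\bibitem[Hopkins et~al.(2025)]{hiy} M.~Hopkins, R.~Impagliazzo, and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem[Impagliazzo et~al.(2022)]{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem[Kalai and Teng(2008)]{kt} A.~T.~Kalai and S.-H.~Teng. Decision trees are PAC-learnable from most product distributions: A smoothed analysis. arXiv:0812.0933, 2008.
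\bibitem[Kalavasis et~al.(2024)]{kkvz} A.~Kalavasis, A.~Karbasi, G.~Velegkas, and F.~Zhou. On the computational landscape of replicable learning. In \emph{NeurIPS}, 2024. arXiv:2405.15599.
\bibitem[Lovett and Zhang(2015)]{lz} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. In \emph{STOC}, 2015.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.
\bibitem[Noivirt et~al.(2026)]{nst} M.~Noivirt, J.~Sorrell, and E.~Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
\bibitem[Schapire(1994)]{schapire} R.~Schapire. Learning probabilistic read-once formulas on product distributions. \emph{Machine Learning}, 14, 1994.
\end{thebibliography}

\appendix

\section{Notation and Preliminaries}\label{app:prelim}

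\subsection{Conventions}
``Polynomial'' refers to $d$, $s$, the inverse accuracy parameters of the statement at hand, and $\log(1/\delta)$, where $\delta$ is its failure probability. A function or set is \emph{explicit} if we hold a circuit of polynomial size for it. A procedure runs \emph{within budget} if it uses polynomially many samples and its time is $d^{O(\log s)}$ times a polynomial. Every procedure, including $\A$, is cut off at its resource bounds, so these hold on all inputs.

We often estimate the means of a family of polynomially bounded functions to inverse-polynomial accuracy. The family always has at most $2^{\poly}$ members and is fixed before we draw a fresh sample. By Hoeffding's inequality and a union bound, one sample of polynomial size serves the whole family, and we compute only the estimates we need. We divide the failure probability among the polynomially many such steps. Uniform and exponential random variables are treated as real numbers. Truncating them to polynomially many bits affects our comparisons with exponentially small probability.

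We also use the following consequence of the DKW inequality \citep{massart}. In $T$ independent draws from a distribution on a finite set,
\begin{equation}\label{eq:dkw}
\Pr[\text{some outcome's frequency differs from its probability by more than }\zeta]\le2e^{-T\zeta^2/2}.
\end{equation}

\subsection{From Canonical Outputs to Replicability}
A \emph{seeded routine} receives a random seed $\sigma$, draws labeled examples and further coins, and outputs a hypothesis. It is \emph{$\alpha$-canonical} for $(\D,f)$ if there is a map $\sigma\mapsto h_\sigma$, which may depend on $\D$ and $f$, such that
\[
\Pr[\text{the output is }h_\sigma\text{ and }\err(h_\sigma)\le\alpha]\ge0.95 .
\]
The next lemma adapts the heavy-hitter amplification of \citet{ilps}.

\begin{lem}\label{lem:wrap}
For every seeded routine there is an algorithm that is $\rho$-replicable under every distribution and, whenever the routine is $\alpha/4$-canonical, has error at most $\alpha$ with probability at least $1-\beta$. It calls the routine $O(\rho^{-2}\log^4(2/(\rho\beta)))$ times and draws $O(\alpha^{-2})$ further examples per call.
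\end{lem}

\begin{proof}
A \emph{trial} runs the routine and estimates the error of its output to within $\alpha/4$, with failure probability $0.01$. It returns the hypothesis if the estimate is at most $\alpha/2$, and $\bot$ otherwise.

Let $k=\lceil\log(2/\beta)\rceil$ and $\zeta=\rho/(20k)$. Draw seeds $\sigma_1,\dots,\sigma_k$ and a uniform $\lambda\in[0.6,0.8]$. For each seed run $O(\zeta^{-2}\log(2k/(\rho\beta)))$ independent trials. By \eqref{eq:dkw}, all frequencies are accurate to within $\zeta$, except with probability $\rho\beta/8$. Take the first seed for which some hypothesis has frequency at least $\lambda$, and output that hypothesis. If there is none, output the zero function.

\paragraph{Replicability.}
Fix any distribution. Let $P_i$ be the largest probability of a hypothesis in a trial with seed $\sigma_i$. Except with probability $10k\zeta=\rho/2$, we have $|P_i-\lambda|>\zeta$ for all $i$. An execution with accurate frequencies then selects the first $i$ with $P_i>\lambda$, if there is one, and outputs its unique hypothesis of probability above $1/2$. Two executions therefore differ with probability at most $\rho/2+\rho/4$.

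\paragraph{Correctness.}
By Markov's inequality, at least half of the seeds $\sigma$ have $\err(h_\sigma)\le\alpha/4$ and make the routine output $h_\sigma$ with probability at least $0.9$. We draw such a seed except with probability $\beta/2$. If the frequencies are accurate, its $h_\sigma$ has frequency at least $0.89-\zeta>\lambda$, so some hypothesis is selected. The selected hypothesis has probability at least $0.6-\zeta$ in a trial, while one of error above $\alpha$ has probability at most $0.01$.
\end{proof}

\section{Estimating the Marginal}\label{app:density}
This section proves the following tool.

\begin{prop}\label{prop:density}
Let $\D$ be a mixture of $s$ subcubes and $\eps\in(0,1)$. Within budget, we can compute $\widetilde\D=\sum_i g_i\,\U_{B_i}$ such that $\sum_x|\widetilde\D(x)-\D(x)|\le\eps$ with probability at least $1-\delta$. The sum has polynomially many terms, the $B_i$ are subcubes, and the $g_i$ are explicit, nonnegative and polynomially bounded.
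\end{prop}

We work with densities on a cube $\zo^n$, $n\le d$. In this section, expectations over the cube, inner products and $L_q$ norms refer to the uniform measure. Let $\chi_M(x)=(-1)^{\sum_{i\in M}x_i}$ and $\widehat F(M)=\E[F\chi_M]$.

For a subcube $Q_j$ with fixed coordinates $\Lambda_j$, put $u_j=2^{|\Lambda_j|}\one_{Q_j}$. This is a product over coordinates, and $u_j^Y$ denotes its factor on a set $Y$ of coordinates. We have
\[
\E u_j^Y=1,\qquad \|u_j^Y\|_2=2^{|\Lambda_j\cap Y|/2},\qquad \widehat u_j(M)=\prod_{i\in M}\mu_{ji},
\]
where $\mu_{ji}=\pm1$ for $i\in\Lambda_j$ and $\mu_{ji}=0$ otherwise. A \emph{subcube density} is a function $p=\sum_{j\le s}w_ju_j$ with $w_j\ge0$ and $\sum_jw_j\le1$. A draw from $p$ equals $x$ with probability $2^{-n}p(x)$, and equals $\bot$ with the remaining probability. Thus $\ip p\phi$ is the mean of $\phi$ at a draw, with $\phi(\bot)=0$.

\subsection{Finding Subcubes inside a Component}
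For $\theta\in(0,1)$, define $\kappa(\theta)=(\theta/s)^7/2$.

\begin{lem}\label{lem:hull}
Let $p$ be a subcube density, and let $\phi:\zo^n\to[0,1]$ be explicit with $\ip p\phi\ge\theta$. Let $j$ maximize $w_j\ip{u_j}\phi$. Within budget, we can compute a list of subcubes that, with probability at least $1-\delta$, contains some $B\subseteq Q_j$ with $w_j\ip{u_j}{\phi\one_B}\ge\kappa(\theta)$.
\end{lem}

\begin{proof}
Let $k=\lceil\log_{4/3}(8d)\rceil$. Draw from $p$, keeping $x$ with probability $\phi(x)$, until $8sk$ points are kept. For every $k$ of these points, list the smallest subcube that contains them. The list has size at most $(8es)^k=d^{O(\log s)}$.

A kept point comes from component $j$ with probability at least $1/s$. By Chebyshev's inequality, at least $k$ of them do with probability at least $1/2$. The first $k$ such points are independent with law $\nu\propto\phi\,\U_{Q_j}$.

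Since $\ip{u_j}\phi\ge\theta/s$, we have $\nu\le(s/\theta)\U_{Q_j}$. The entropy of $\nu$ is thus at least $\dim Q_j-\log(s/\theta)$. Let $I$ be the set of free coordinates of $Q_j$ with $\nu(x_i=1)\notin[1/4,3/4]$. Each has entropy below $5/6$, so subadditivity gives $|I|\le6\log(s/\theta)$.

Except with probability $2d(3/4)^k\le1/4$, every free coordinate outside $I$ takes both values among the $k$ points. Except with probability $1/2$, the pattern of the first point on $I$ has $\nu$-probability at least $2^{-|I|-1}$. If both events hold, the listed subcube $B\subseteq Q_j$ contains every point of $Q_j$ with that pattern. Then $\nu(B)\ge(\theta/s)^6/2$, and $w_j\ip{u_j}{\phi\one_B}\ge(\theta/s)\nu(B)\ge\kappa(\theta)$. One attempt succeeds with probability at least $1/8$, and we make $O(\log(2/\delta))$ attempts.
\end{proof}

\begin{lem}[Greedy Covering]\label{lem:cover}
Let $\D$ be a mixture of $s$ subcubes and $\kappa=\kappa(\theta)$. Suppose that a subroutine, given a list of subcubes, discards some of them and assigns to each remaining $B$ an explicit $G_B\subseteq B$ with $\U_B(G_B)\ge1-\kappa/4$. Suppose that it never discards a $B$ with $\D\ge\kappa\U_B$ pointwise. Then, within budget and with at most $2/\kappa$ calls, we find with probability at least $1-\delta$ at most $2/\kappa$ assigned sets $G_B$ whose union has $\D$-mass at least $1-2\theta$.
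\end{lem}

\begin{proof}
Let $W$ be the union so far. Estimate $1-\D(W)$ to within $\theta/2$, and stop if the estimate is at most $3\theta/2$. Otherwise apply Lemma~\ref{lem:hull} with $\phi=1-\one_W$, and call the subroutine on the list. The list contains some $B\subseteq Q_j$ with $w_j\U_{Q_j}(B\setminus W)\ge\kappa$. This $B$ is retained, since $\D\ge w_j\U_{Q_j}(B)\,\U_B\ge\kappa\U_B$. Moreover,
\[
\D(G_B\setminus W)\ge\kappa-\U_{Q_j}(B\setminus G_B)\ge3\kappa/4 .
\]
Estimate this mass for every retained subcube to within $\kappa/8$, and add to $W$ the set with the largest estimate. This increases $\D(W)$ by at least $\kappa/2$.
\end{proof}

\subsection{Finding Large Fourier Coefficients}
In this subsection $F=\sum_{j\le s}c_ju_j$, where the $c_j$ lie in any real normed space. Let $t=O(\log s)$ be the least integer with $s(8/9)^t<1$.

\begin{lem}\label{lem:chain}
If $|M|>t$, there is a nonempty $T\subseteq M$ with $|T|\le t$ and $\|\widehat F(M\setminus T)\|\ge3^{-|T|}\|\widehat F(M)\|$.
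\end{lem}

\begin{proof}
Suppose not. Then $\widehat F(M)\ne0$. Fix $I\subseteq M$ of size $t$, and for uniform $z\in\{-1,0,1\}^I$ put
\[
P(z)=\sum_{T\subseteq I}\widehat F(M\setminus T)\prod_{i\in T}z_i
=\sum_jc_j\prod_{i\in M\setminus I}\mu_{ji}\prod_{i\in I}(\mu_{ji}+z_i).
\]
The first expression gives $\E_zP(z)=\widehat F(M)$ and $\|P(z)\|\le(4/3)^t\|\widehat F(M)\|$. In the second, each factor $\mu_{ji}+z_i$ vanishes with probability $1/3$, so $\Pr[P(z)\ne0]\le s(2/3)^t$. Hence $\|\widehat F(M)\|\le s(8/9)^t\|\widehat F(M)\|$, a contradiction.
\end{proof}

The procedure $\mathtt{Search}(\tau,N)$ uses estimates of $\|\widehat F(M)\|$ that are accurate to within $\tau$. It starts with a queue of all sets of size at most $t$ and examines each queued set once. It \emph{accepts} $M$ if its estimate is at least $2\tau$, and then queues all $M\cup T$ with $|T|\le t$. It stops when the queue is empty or $N$ sets are accepted, and returns the accepted family $\M$. It examines at most $(N+1)(d+1)^t$ sets.

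\begin{lem}\label{lem:search}
Every $M\in\M$ has $\|\widehat F(M)\|\ge\tau$. If $|\M|<N$, then every $M\notin\M$ has $\|\widehat F(M)\|<3^{|M|+1}\tau$.
\end{lem}

\begin{proof}
The first claim is immediate. For the second, we show by induction on $|M|$ that $\|\widehat F(M)\|\ge3^{|M|+1}\tau$ implies $M\in\M$. Such a set is accepted if it is queued. If $|M|\le t$, it is queued at the start. Otherwise, the set $M\setminus T$ of Lemma~\ref{lem:chain} is accepted by induction, and this queues $M$.
\end{proof}

The search reconstructs $F$ when the coefficients $c_j$ decay quickly with the codimension.

\begin{lem}[Reconstruction]\label{lem:recon}
For $H\ge1$ and $\eps\in(0,1)$ there is $\xi=\xi(H,\eps)\in(0,1)$, with $1/\xi\le\poly(s,H,1/\eps)$, for which the following holds. Suppose that
\[
\|c_j\|\le\max\{H2^{-0.55|\Lambda_j|},\ \xi/s\}\qquad\text{for all }j.
\]
Suppose that a query $M$ returns a vector $\widetilde F(M)$ within $\xi$ of $\widehat F(M)$, and a number within $\xi$ of $\|\widetilde F(M)\|$. Then, with $d^{O(\log s)}\poly(H/\eps)$ queries and time, we find a family $\M$ of size $\poly(s,H,1/\eps)$ with
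\[
\E_y\Big\|F(y)-\sum_{M\in\M}\widetilde F(M)\chi_M(y)\Big\|\le\eps .
\]
\end{lem}

\begin{proof}
Set
\[
L=\lceil20\log(4sH/\eps)\rceil,\quad \tau=\frac{\eps}{12s6^L},\quad N=\lceil s(sH/\tau)^2\rceil+1,\quad \xi=\min\Big\{\frac\tau3,\frac\eps{8N}\Big\}.
\]
Obtain $F_0$ from $F$ by deleting the terms with $\|c_j\|>H2^{-0.55|\Lambda_j|}$. Then $\E\|F-F_0\|\le\xi\le\eps/4$. So $\widetilde F(M)$ is within $2\xi$ of $\widehat F_0(M)$, and the returned number is within $3\xi\le\tau$ of $\|\widehat F_0(M)\|$. Run $\mathtt{Search}(\tau,N)$ with these numbers, and apply Lemma~\ref{lem:search} to $F_0$.

If $M$ is accepted, some term of $F_0$ has $M\subseteq\Lambda_j$ and $\|c_j\|\ge\tau/s$. For such a term, $2^{|\Lambda_j|}\le(sH/\tau)^2$. Hence $|\M|<N$.

Let $\mathcal K$ consist of all subsets of those $\Lambda_j$ that have size at most $L$. We split the error in approximating $F_0$ into three parts. The sets in $\M$ contribute at most $2\xi N\le\eps/4$. The sets in $\mathcal K\setminus\M$ contribute at most $s2^L3^{L+1}\tau=\eps/4$. The rest is $\sum_jc_j\Pi u_j$, summed over the terms of $F_0$ with $|\Lambda_j|>L$, where $\Pi$ is the orthogonal projection onto the characters outside $\mathcal K\cup\M$. Since $\|\Pi u_j\|_1\le\|u_j\|_2=2^{|\Lambda_j|/2}$, it contributes at most $sH2^{-L/20}\le\eps/4$.
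\end{proof}

\subsection{Filtering Out Dense Components}
We enforce this decay by discarding a set of small uniform measure.

\begin{lem}\label{lem:filter}
Let $p$ be a subcube density, $A\subseteq[n]$ a given set, and $0\le\Delta=O(\log s)$. Write $a_j=|\Lambda_j\cap A|$ and $b_j=|\Lambda_j\setminus A|$, and suppose that $a_j\ge b_j/2-\Delta$ for all $j$. Let $\eps,\eta\in(0,1)$ and $H=8s2^\Delta/\eps$. Within budget, we can compute an explicit $\omega:\zo^A\to\zo$ such that, with probability at least $1-\delta$,
\[
\E[1-\omega]\le\eps\qquad\text{and}\qquad w_j\ip{u_j}\omega\le\max\{H2^{-b_j/2},\eta\}\quad\text{for all }j.
\]
\end{lem}

\begin{proof}
Let $L=\lceil2\log(H/\eta)\rceil$, $\tau=6^{-L}/3$ and $N=\lceil H^2/\tau^2\rceil$. Start with $\omega\equiv1$. In each round, consider
\[
F=\E_{x_A}[p\,\omega]=\sum_jc_jv_j,\qquad c_j=w_j\ip{u_j}\omega\ge0,\qquad v_j=u_j^{[n]\setminus A}.
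\]
Let $\widetilde F(M)\in[-1,1]$ estimate $\widehat F(M)=\ip p{\omega\chi_M}$ to within $\tau$, for $M\subseteq[n]\setminus A$. Run $\mathtt{Search}(\tau,N)$ with the estimates $|\widetilde F(M)|$, and put $g=\sum_{M\in\M}\widetilde F(M)\chi_M$. For $M\in\M$ we have $\widehat F(M)/\widetilde F(M)\in[1/2,3/2]$. If $\|g\|_2<H/2$, return $\omega$. Otherwise, update $\omega$ as described below.

\paragraph{Correctness at termination.}
Since $\|g\|_2^2\ge4\tau^2|\M|$, we have $|\M|<N$. Suppose that $c_j>\max\{H2^{-b_j/2},\eta\}$. Choose $I\subseteq\Lambda_j\setminus A$ of size $\min\{b_j,L\}$, so that $c_j^22^{|I|}>H^2$. The average of $F$ over the coordinates outside $I$ is pointwise at least $c_ju_j^I$. By Parseval's identity, $\sum_{M\subseteq I}\widehat F(M)^2>H^2$.

The accepted sets contribute at most $\frac94\|g\|_2^2<\frac9{16}H^2$ to this sum. By Lemma~\ref{lem:search}, the others contribute at most $2^L(3^{L+1}\tau)^2\le1$. This is a contradiction, since $H\ge8$.

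\paragraph{Progress.}
Suppose that $\|g\|_2\ge H/2$. Then $\ip F{|g|}\ge\ip Fg\ge\|g\|_2^2/2\ge1$. The function $\phi=\omega|g|/N$ takes values in $[0,1]$ and has $\ip p\phi\ge1/N$. Let $j$ maximize $w_j\ip{u_j}\phi=c_j\ip{v_j}{|g|}/N$. By Cauchy--Schwarz,
\[
\frac{\|g\|_2^2}{2s}\le c_j\ip{v_j}{|g|}\le c_j2^{b_j/2}\|g\|_2,
\qquad\text{so}\qquad
w_j2^{a_j}\ge c_j2^{b_j/2-\Delta}\ge\frac{2^{-\Delta}H}{4s}=\frac2\eps .
\]
Apply Lemma~\ref{lem:hull} to $\phi$, and write $\kappa=\kappa(1/N)$. From each listed subcube, drop the constraints outside $A$. The subcube promised by the lemma becomes a set $Z$ with
\[
\ip p{\omega\one_Z}\ge\kappa
\qquad\text{and}\qquad
\ip p{\omega\one_Z}\ge w_j2^{a_j}\E[\omega\one_Z]\ge\frac2\eps\,\E[\omega\one_Z].
\]
Its \emph{gain} $\ip{p-1/\eps}{\omega\one_Z}$ is therefore at least $\kappa/2$. Estimate the gain of each listed set to within $\kappa/8$, and take the set $Z$ with the largest estimate. Its gain is at least $\kappa/4$. Replace $\omega$ by $\omega(1-\one_Z)$.

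The potential $\ip{p-1/\eps}{1-\omega}$ starts at zero, grows by at least $\kappa/4$ in each update, and never exceeds $1-\E[1-\omega]/\eps$. Hence there are at most $4/\kappa$ updates, and $\E[1-\omega]\le\eps$ throughout.
\end{proof}

\subsection{Estimating the Density on Most of a Cube}

\begin{lem}\label{lem:local}
Let $p$ be a subcube density and $\eps\in(0,1)$. Within budget, we can compute an explicit set $G$ and an explicit, nonnegative, polynomially bounded $g$ such that, with probability at least $1-\delta$, we have $\E\one_G\ge1-\eps$ and $\|(p-g)\one_G\|_1\le\eps$.
\end{lem}

\begin{proof}
We first obtain success probability $0.95$.

\paragraph{Splitting the coordinates.}
Partition $[n]$ into $X$ and $Y$, with subsets $A_1\subseteq X$ and $A_2\subseteq Y$, as follows. Each coordinate goes independently to $A_1$, $X\setminus A_1$, $A_2$ or $Y\setminus A_2$, with probabilities $0.4$, $0.1$, $0.4$ and $0.1$. Let $\Delta=20\ln(400s)$. With probability at least $0.99$, every $j$ satisfies
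\[
|\Lambda_j\cap A_1|-\tfrac12|\Lambda_j\setminus A_1|\ge-\Delta,\qquad
\tfrac12|\Lambda_j\setminus A_1|-0.55|\Lambda_j\cap Y|\ge-\Delta,
\]
and the same inequalities with $(A_2,X)$ in place of $(A_1,Y)$. Indeed, each left side is a sum of $b=|\Lambda_j|$ independent variables in $[-1,1]$, each with mean at least $1/40$. For $b\ge1$, Hoeffding's inequality bounds its failure probability by $\exp(-(b/40+\Delta)^2/(2b))\le e^{-\Delta/20}=1/(400s)$.

Define, in this order,
\[
H_1=\frac{8s4^\Delta}\eps,\quad \xi_1=\xi(H_1,\eps),\quad \eps_2=\Big(\frac{\xi_1}{3sH_1}\Big)^2,\quad H_2=\frac{8s4^\Delta}{\eps_2},\quad \xi_2=\xi(H_2,\xi_1/3).
\]
These numbers and their inverses are at most $\poly(s/\eps)$. Applying Lemma~\ref{lem:filter} to $A_1$ and to $A_2$ gives $\omega_1$ and $\omega_2$ with $\E[1-\omega_1]\le\eps$, $\E[1-\omega_2]\le\eps_2$, and
\begin{align}
w_j\ip{u_j}{\omega_1}&\le\max\{H_12^{-0.55|\Lambda_j\cap Y|},\ \xi_1/(3s)\},\label{eq:d1}\\
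w_j\ip{u_j}{\omega_2}&\le\max\{H_22^{-0.55|\Lambda_j\cap X|},\ \xi_2/s\}.\label{eq:d2}
\end{align}

\paragraph{Two nested reconstructions.}
View $\omega_1p$ as a function $F$ of $y\in\zo^Y$ with values in $L_1(\zo^X)$. Then $F=\sum_jc_ju_j^Y$, where $c_j=w_j\omega_1u_j^X$ has norm $w_j\ip{u_j}{\omega_1}$. By \eqref{eq:d1}, Lemma~\ref{lem:recon} applies with parameters $H_1,\eps$, provided we can answer its queries.

Given a query $M\subseteq Y$, consider the real function
\[
F_M(x)=\E_y[p(x,y)\chi_M(y)\omega_2(y)]=\sum_jw_j\ip{u_j^Y}{\chi_M\omega_2}\,u_j^X(x).
\]
Its coefficients are bounded in absolute value by \eqref{eq:d2}. Its Fourier coefficients are $\ip p{\omega_2\chi_{M\cup M'}}$ for $M'\subseteq X$, and one sample estimates these to within $\xi_2$ for all $M,M'$. Lemma~\ref{lem:recon} thus gives a Fourier polynomial $P_M$, with polynomially many terms and coefficients in $[-1,1]$, such that $\|F_M-P_M\|_1\le\xi_1/3$. Also,
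\[
\|\widehat F(M)-\omega_1F_M\|_1\le\ip p{\omega_1(1-\omega_2)}
=\sum_jw_j\ip{u_j}{\omega_1}\ip{u_j^Y}{1-\omega_2}
\le\frac{\xi_1}3+sH_1\sqrt{\eps_2}=\frac{2\xi_1}3 .
\]
The last inequality uses \eqref{eq:d1} and $\ip{u_j^Y}{1-\omega_2}\le\min\{1,2^{|\Lambda_j\cap Y|/2}\sqrt{\eps_2}\}$. So we may answer the query with $\widetilde F(M)=\omega_1P_M$, whose norm we estimate from uniform points.

Let $\M$ be the resulting family. Take $G=\{\omega_1=1\}$, and let $g$ be the positive part of $\sum_{M\in\M}P_M\chi_M$. Lemma~\ref{lem:recon} gives $\|(p-g)\one_G\|_1\le\eps$. The costs of the two searches multiply, which stays within budget.

\paragraph{Amplification.}
Make an odd number $r=O(\log(2/\delta))$ of independent runs with accuracy $\eps/10$, obtaining pairs $(G_i,g_i)$. With probability at least $1-\delta$, at least $0.9r$ runs succeed. Let $G$ be the set of points in at least $0.8r$ of the $G_i$, and let $g$ be the pointwise median of the $g_i$.

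A point outside $G$ is missed by at least $0.1r$ successful runs, so $\E[1-\one_G]\le\eps$. At any point, at least $r/2$ runs have $|p-g_i|\ge|p-g|$. At a point of $G$, at least $0.2r$ of these runs are successful and have the point in $G_i$. Summing over the successful runs gives $\|(p-g)\one_G\|_1\le\eps/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}
Let $\theta=\eps/4$ and $\kappa=\kappa(\theta)$. On any subcube $B$, the function $\D/\U_B$ is a subcube density in the free coordinates of $B$. Its components are the nonempty sets $Q_j\cap B$, with weights $w_j\U_{Q_j}(B)$. We draw from it by drawing from $\D$ and replacing points outside $B$ by $\bot$.

Apply Lemma~\ref{lem:cover} with the subroutine that discards nothing and runs Lemma~\ref{lem:local} on each listed $B$ with accuracy $\eps\kappa/4$. All subcubes in a list use the same fresh sample. The union bound over the list costs only a polynomial factor in samples, since the logarithm of its size is polynomial. We obtain pairs $(G_B,g_B)$ with
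\[
\U_B(G_B)\ge1-\kappa/4,\qquad \sum_{x\in G_B}|\D(x)-g_B(x)\U_B(x)|\le\eps\kappa/4 .
\]
Let $B_1,B_2,\dots$ be the selected subcubes. Let $g_i$ equal $g_{B_i}$ on $G_{B_i}\setminus\bigcup_{i'<i}G_{B_{i'}}$ and zero elsewhere. The uncovered points contribute at most $2\theta=\eps/2$ to the error. The covered points contribute at most $(2/\kappa)(\eps\kappa/4)=\eps/2$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\D$ be a mixture of $s$ subcubes and $f\in\C$ the target.

\subsection{A Non-Replicable Lifter}

\begin{lem}\label{lem:lift}
For every $\alpha\in(0,1)$, there is an algorithm $\mathcal L_\alpha$ that $(\alpha,0.01)$-learns $\C$ under every mixture of $s$ subcubes. It uses $\poly(d,s,1/\alpha)$ examples and $d^{O(\log s)}\poly(1/\alpha)$ time.
\end{lem}

\begin{proof}
Set
\[
\theta=\frac\alpha4,\quad \kappa=\kappa(\theta),\quad R=\frac2\kappa,\quad K=\frac8\kappa,\quad \gamma=\frac\alpha{4KR},\quad \delta=\frac1{1000R}.
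\]
Let $m_0\ge1$ bound the sample size of $\A$ at error $\gamma\delta$ and failure probability $\delta$. Compute $\widetilde\D$ by Proposition~\ref{prop:density}, with $\eps=\min\{\alpha/(4R),\kappa\delta/(4m_0)\}$.

\paragraph{Choosing the regions.}
For a subcube $B$, define
\[
G_B=\{x\in B:\widetilde\D(x)\le K\U_B(x)\},\qquad e(B)=\sum_x\big(\kappa\U_B(x)-\widetilde\D(x)\big)_+ .
\]
The total mass of $\widetilde\D$ is at most $2$, so $\U_B(G_B)\ge1-2/K=1-\kappa/4$. The number $e(B)$ is the mean under $\U_B$ of an explicit function with values in $[0,1]$. Estimate it to within $\eps$, and discard $B$ if the estimate exceeds $2\eps$. If $\D\ge\kappa\U_B$, then $e(B)\le\eps$ and $B$ is retained. Lemma~\ref{lem:cover} now gives at most $R$ subcubes $B$, each with $e(B)\le3\eps$, whose sets $G_B$ cover mass at least $1-\alpha/2$.

\paragraph{Learning in one region.}
Fix a selected $B$. Keep an example at $x\in B$ with probability $q(x)=\min\{1,\kappa\U_B(x)/\widetilde\D(x)\}$, read as $1$ if $\widetilde\D(x)=0$. Put $q=0$ outside $B$. Since $q\widetilde\D=\min\{\widetilde\D,\kappa\U_B\}$,
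\[
\sum_x|q(x)\D(x)-\kappa\U_B(x)|\le\eps+e(B)\le4\eps .
\]
An example is therefore kept with probability at least $\kappa/2$, and the law of a kept point is within total variation distance $4\eps/\kappa\le\delta/m_0$ of $\U_B$. Collect $m_0$ kept examples, with failure probability $\delta$, and replace the coordinates fixed by $B$ with fresh uniform bits. The result is within distance $\delta$ of a uniform sample labeled by the restriction of $f$ to $B$, which lies in $\C$. Run $\A$ on it to obtain $h$.

The guarantee on $h$ concerns the whole cube, whereas we need one on $B$. Choose a uniform assignment $z$ to the fixed coordinates of $B$, and let $h_B(x)$ be the value of $h$ after these coordinates of $x$ are overwritten by $z$. The mean over $z$ of the error of $h_B$ under $\U_B$ equals the uniform error of $h$. By Markov's inequality, $h_B$ has error at most $\gamma$ under $\U_B$, except with total probability $4\delta$.

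\paragraph{Accuracy.}
On input $x$, predict $h_B(x)$ for the first selected $B$ with $x\in G_B$, and predict $0$ if there is none. For each selected $B$,
\[
\D(G_B\cap\{h_B\ne f\})\le\eps+K\,\U_B(h_B\ne f)\le\alpha/(2R).
\]
The total error is thus at most $\alpha$. Allowing failure probability $0.001$ each for Proposition~\ref{prop:density} and for the covering step, the algorithm fails with probability at most $0.002+4R\delta<0.01$.
\end{proof}

\subsection{Reconstructing a Shared Sample}
For a prefix $z$, let $\D(z)$ be the mass of its extensions. For $r\in[0,1]^d$, define $x=\Phi(r)$ one bit at a time, setting $x_i=1$ exactly when $r_i<\D(x_{<i}1)/\D(x_{<i})$. If $r$ is uniform, then $\Phi(r)\sim\D$.

\begin{lem}\label{lem:sampler}
Let $\widetilde\D$ satisfy the conclusion of Proposition~\ref{prop:density}. Given $\widetilde\D$ and a uniform $r$, a randomized polynomial-time algorithm outputs $\Phi(r)$ with probability at least $1-2d\eps$.
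\end{lem}

\begin{proof}
We have $\widetilde\D(z)=\sum_i\U_{B_i}(z)\,\E_{x\sim\U_{B_i}}[g_i(x)\mid x\text{ extends }z]$, where terms with $\U_{B_i}(z)=0$ are omitted. Estimate each conditional mean by sampling, with expected absolute error at most $\eps$ divided by the number of terms in $\widetilde\D$. This defines estimates $e(z)\ge0$, independent of $r$ and computed on demand, with $\E\sum_{z\in\zo^k}|e(z)-\D(z)|\le2\eps$ for each $k$.

Follow the definition of $\Phi$ with the thresholds $q_z=e(z1)/(e(z0)+e(z1))$, reading $0/0$ as $0$. Since $(1-q_z)e(z1)=q_ze(z0)$,
\[
|\D(z1)-q_z\D(z)|=|(1-q_z)\D(z1)-q_z\D(z0)|\le|\D(z1)-e(z1)|+|\D(z0)-e(z0)| .
\]
Given the estimates, the left side bounds the probability that both processes reach $z$ and then disagree. Sum over all prefixes of length less than $d$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:wrap}, it suffices to give an $\alpha/4$-canonical routine that runs within budget. Let $n_0$ be the sample size of $\mathcal L_{\alpha/4}$. The seed $\sigma$ consists of uniform $r^{(1)},\dots,r^{(n_0)}\in[0,1]^d$ and coins for $\mathcal L_{\alpha/4}$. Let $h_\sigma$ be the output of $\mathcal L_{\alpha/4}$, with these coins, on the ideal sample
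\[
\big(\Phi(r^{(i)}),\,f(\Phi(r^{(i)}))\big)_{i\le n_0}.
\]
This is an i.i.d.\ labeled sample from $\D$, so $\err(h_\sigma)\le\alpha/4$ except with probability $0.01$.

The routine first uses its own examples and coins to compute $\widetilde\D$, with $\eps=1/(400dn_0)$, and to compute a hypothesis $\widetilde f$ by running $\mathcal L_{1/(100n_0)}$. Each step fails with probability at most $0.01$, and both are independent of $\sigma$. It then applies Lemma~\ref{lem:sampler} to each $r^{(i)}$, labels the resulting points by $\widetilde f$, and runs $\mathcal L_{\alpha/4}$ on them with the coins from $\sigma$.

If the first two steps succeed, the points are the ideal ones except with probability $2d\eps n_0=0.005$. Also, $\widetilde f$ agrees with $f$ on all ideal points except with probability $0.01$. When both events hold, the output is exactly $h_\sigma$. The failure probabilities sum to $0.045$. Since $n_0=\poly(d,s,1/\alpha)$, the routine runs within budget.
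\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We give an $\alpha$-canonical routine with $\poly(d,s,1/\alpha)$ examples and $d^{O(\ell)}\poly(s,1/\alpha)$ time. The theorem follows by replacing $\alpha$ with $\alpha/4$ and applying Lemma~\ref{lem:wrap}.

The \emph{candidates} are the subcubes of codimension at most $\ell$ and one extra symbol, $\mathsf{stop}$. Let $J$ be their number, so that $J=d^{O(\ell)}$ and $\log J=O(d)$. Set
\[
\theta=\frac\alpha{2s},\quad R=\Big\lfloor\frac2\theta\Big\rfloor+1,\quad \gamma=\frac\alpha{8R},\quad \delta=\frac1{200R},\quad \lambda=\frac{0.1}{\ln(J/\delta)},\quad \zeta=\frac{\lambda\delta}2 .
\]
The routine builds a decision list in at most $R$ rounds. For each round, the seed contains a fresh random string $r$ for $\A$ and independent exponential variables $E_B$ of mean one, one for each candidate.

\paragraph{Scores.}
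Let $W$ be the union of the subcubes chosen so far. A \emph{trial} for a subcube $B$ has three steps.
\begin{enumerate}
\item Estimate $\D(B\setminus W)$ to within $\theta/4$, and return $\bot$ if the estimate is below $3\theta/4$.
\item Run $\A$ on examples that fall in $B$, with string $r$, error $\gamma$ and $\rho'=\beta'=\delta/40$.
\item Estimate the error of its output $h$ under $\D(\cdot\mid B)$ to within $\gamma$. Return $h$ if the estimate is at most $2\gamma$, and $\bot$ otherwise.
\end{enumerate}
A trial draws a fixed polynomial number of examples and returns $\bot$ if too few fall in $B$. We choose this number so that each estimate fails with probability at most $0.01$, and so that a shortage has probability at most $0.01$ when $\D(B)\ge\theta/2$.

The \emph{score} $v(B)$ is the largest probability, with $r$ fixed, that a trial returns a given hypothesis. Let $h_B$ be the first hypothesis that attains it, and put $v(\mathsf{stop})=0.7$. The scores have two properties.
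\begin{enumerate}
\item[(i)] If a subcube has $v(B)\ge0.6$, then $\D(B\setminus W)\ge\theta/2$ and $h_B$ has error at most $3\gamma$ under $\D(\cdot\mid B)$. Otherwise, returning $h_B$ would require an estimate to fail.
\item[(ii)] If $\D(W)<1-\alpha/2$, then some subcube has score at least $0.9$, except with probability $\delta$ over $r$.
\end{enumerate}
To prove (ii), choose $Q_j$ with $\D(Q_j\setminus W)\ge\theta$. Under $\D(\cdot\mid Q_j)$, let $\pi(r)$ be the largest probability that $\A(\cdot;r)$ outputs a given hypothesis of error at most $\gamma$. Two runs of $\A$ return the same such hypothesis with probability at least $1-\delta/20$, so $\E\pi(r)\ge1-\delta/20$. By Markov's inequality, $\pi(r)\ge0.95$ except with probability $\delta$. In that case $v(Q_j)\ge0.9$.

\paragraph{Correctness.}
The \emph{ideal process} selects in each round the candidate that maximizes $v(B)+\lambda E_B$. It halts if this is $\mathsf{stop}$, and otherwise appends $(B,h_B)$ to the list. Its output $h_\sigma$ predicts with the first listed subcube that contains the input, and predicts $0$ if there is none. This output depends only on $\sigma$, $\D$ and $f$.

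In each round, all $\lambda E_B\le0.1$ except with probability $\delta$. Assume this and the event in (ii) for every round. A selected subcube then has score at least $0.6$, so by (i) it covers new mass at least $\theta/2$. The process therefore halts within $R$ rounds. By (ii), it can halt only when $\D(W)\ge1-\alpha/2$. Hence $\err(h_\sigma)\le\alpha/2+3\gamma R\le\alpha$.

\paragraph{Agreement with the ideal process.}
In each round, the routine runs $O(\zeta^{-2}\log(J/\delta))$ independent trials per subcube, using the same examples for all subcubes. It follows the ideal process, with the most frequent hypothesis and its frequency in place of $h_B$ and $v(B)$. By \eqref{eq:dkw} and a union bound, all frequencies are accurate to within $\zeta$ except with probability $\delta$.

An exponential variable satisfies $\Pr[E_B>a+b]\ge e^{-b}\Pr[E_B>a]$ for all real $a$ and $b\ge0$. Condition on the scores and on all the noise except $E_B$, apply this inequality, and sum over $B$. This shows that the ideal winner leads by more than $2\zeta$ with probability at least $e^{-2\zeta/\lambda}\ge1-\delta$. The routine then selects the same winner. If the winner is a subcube, the routine also selects the same hypothesis, because $0.6-\zeta>1/2$. By induction over the rounds, it outputs $h_\sigma$, and $\err(h_\sigma)\le\alpha$, except with probability $4R\delta=0.02$.\qed

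\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Let $\mathscr H$ consist of the functions
\[
f=\Maj(a\oplus b,\ a'\oplus b',\ b\oplus b'),
\]
where $a,a'$ are affine parities, $b,b'$ are monotone, and the four functions are defined on pairwise disjoint sets of at most $\log d$ variables each. Constant functions are allowed, so $\mathscr H$ is closed under restrictions.

\paragraph{(a)}
Fix the values of $a,a',b'$. For exactly one value of $b$, the first two arguments of the majority disagree, and the output is then $b\oplus b'$. So either the output at $b=b'$ is $0$, or the output at $b\ne b'$ is $1$. In both cases, changing $b$ from $b'$ to $1-b'$ does not decrease the output. The direction of the change thus does not depend on $a,a'$.

Averaging $f$ over the variables of $a,a'$ gives a function of the form $\psi(b')+b\,\Gamma(b')$. Suppose that a variable $x_i$ of $b$ is relevant to $f$. By the previous paragraph there is no cancellation in this average, so $\Gamma(b'(x))$ is not identically zero. Also $\widehat b(\{i\})\ne0$, because $b$ is monotone and depends on $x_i$. For any variable $x_{i'}$ of $b'$,
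\[
\widehat f(\{i\})=\widehat b(\{i\})\,\E[\Gamma(b')],\qquad
\widehat f(\{i,i'\})=\widehat b(\{i\})\,\widehat{b'}(\{i'\})\,(\Gamma(1)-\Gamma(0)).
\]
If $\Gamma(b'(x))$ is constant, the first coefficient is nonzero. Otherwise, the second is nonzero for any $x_{i'}$ relevant to $b'$. The same argument applies with primed and unprimed functions exchanged.

Let $V$ be the set of variables that occur in a nonzero coefficient of degree at most two. The function $f$ depends on at most $4\log d$ variables. Hence $|V|\le4\log d$, and every nonzero coefficient has magnitude at least $d^{-4}$. We can therefore find $V$ by sampling in polynomial time.

We have shown that $V$ contains every variable of $b,b'$ that is relevant to $f$. After any assignment to $V$, the function $f$ is thus a function of two affine parities, and so has degree at most two over $\mathbb F_2$. It follows that $f$ lies in a known $\mathbb F_2$-linear space of dimension $O(d^6)$. Gaussian elimination finds a member of this space consistent with $O((d^6+\log(1/\beta))/\alpha)$ fresh examples. By a union bound over the space, it has error at most $\alpha$ with probability at least $1-\beta/2$.

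\paragraph{(b)}
Write the unknown junta as $g=a\oplus b$, where $a$ is its parity and $b$ is its majority. On $\zo^{2n}$, let
\[
f(z,z')=\Maj\big(g(z),\,g(z'),\,b(z)\oplus b(z')\big),
\]
which belongs to $\mathscr H$. Let $\D$ be uniform on $\{(z,z'):g(z)=g(z')\}$. Its pmf depends on $4k$ coordinates, so it has a decision tree of depth $4k$. On its support, $f(z,z')=g(z)$.

The function $g$ is balanced. We can therefore generate a labeled example from $\D$ by drawing $(z,g(z))$ and then drawing examples of $g$ until the label matches. This takes two more draws in expectation, and we cap the total number of draws at a cost of $0.01$ in probability. The assumed learner gives, with probability at least $0.99$, a hypothesis $h$ of error at most $0.1$. For uniform $z,z'$, put
\[
q_{cc'}=\Pr[h(z,z')=1\mid g(z)=c,\ g(z')=c'].
\]
The error of $h$ is $(1-q_{11}+q_{00})/2$, so $q_{11}-q_{00}\ge0.8$.

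To predict $g(z)$, draw a uniform $z'$ and output $h(z,z')$ or $h(z',z)$, each with probability $1/2$. Given $g(z)=c$, the output is $1$ with probability $(2q_{cc}+q_{01}+q_{10})/4$. The prediction is therefore correct with probability $1/2+(q_{11}-q_{00})/4\ge0.7$. The overall success probability is at least $0.98\cdot0.7>2/3$.\qed

\end{document}
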